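# Chain Event Graphs That Certify Their Own Causal Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian network (BN) can fit an unmanipulated population exactly and still mispredict a manipulation, because units may differ in unrecorded ways. We show that some chain event graphs (CEG's) cannot fail in this way. Suppose that every hidden class of units follows the same CEG, with its own positive probabilities, and that the pooled population also fits that CEG. We give a polynomial-time criterion, read from the event tree, under which a predicted effect must be correct whatever the classes are. The criterion is also necessary when every stage allows a unit to drop out. Without that condition the problem is coNP-hard. We extend the criterion to classes with zero probabilities and find the sharp worst-case exponent for the bias under approximate fit.

## 1. Introduction

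Riccomagno and Smith [1] define the manipulation of a CEG and prove a back-door theorem for it. That theorem and its successors [2, 3] start from the hypothesis that the manipulated CEG is valid. As [1, Example 3.7] points out, this can fail when something unrecorded influences both the route a unit takes and what happens to it later. For a BN, data on the unmanipulated, or *idle*, system cannot exclude this. We ask when they can for a CEG.

Suppose that a population consists of hidden classes, each following the same causal CEG with its own primitive probabilities. The class may influence every stage at once. Suppose also that the pooled idle distribution fits the CEG. We call an effect *certified* if the value predicted from the pooled probabilities must then be its true value.

**Example 1.1.** A patient has to attend two appointments. She attends each with probability $\theta_\alpha$ and otherwise drops out. After the second she is cured with probability $\theta_\gamma$. Both probabilities vary between patients and may be dependent, so those who complete the course need not be representative.

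Now suppose that the pooled attendance rate is the same at both appointments. Then $\mathrm E\theta_\alpha^2=(\mathrm E\theta_\alpha)^2$, so $\theta_\alpha$ is constant. The cure rate under enforced attendance therefore equals the cure rate among completers, however much $\theta_\gamma$ varies.

**Example 1.2 (Continuation of Example 1.1).** Let each appointment be followed by a dose, which is tolerated with probability $\theta_\beta$ and otherwise ends the course. A pooled fit now makes $\theta_\alpha\theta_\beta$ constant, but neither factor need be. We shall see that the cure rate is certified when both attendance and tolerance are ensured. When only attendance is enforced, the predicted completion rate is a lower bound, while the predicted cure rate can err in either direction.

The general answer is geometric. Record each partial history by the number of times it uses each edge label, and let $A$ be the set of these vectors. There is a smallest linear space $L$ modulo which every point of $A$ is a vertex of the convex hull of $A$. Our main result, Theorem 5.1, says that an effect is certified if the exponents of its monomials lie in $A+L$. If every stage allows drop-out, no other effect is certified.

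The phenomenon needs a stage that occurs twice on a path. Such stages appear in [1, Example 2.8], but not in the trees with one variable per level used in later causal work [4, 5].

The variance argument of Example 1.1 is classical; see [6] on the overdispersion of mixtures. Repeated observations are used to identify or bound effects under unrestricted heterogeneity in panel data [7, 8, 9] and in hierarchical causal models [10]. We know of no earlier characterisation of the effects that are fixed by a pooled fit on a finite tree.

The closest mathematical work concerns the *core variety* of a truncated moment problem [11, 12]. It describes the possible atoms of a measure with given moments by iterated zero sets of nonnegative functions, and is hard to compute in general. Section 4 in effect computes it by linear programming for a point evaluation on monomials over the orthant. The inequalities used are the arithmetic–geometric ones of [13]. The link between moments on multiplicatively closed sets and convexity of the exponents is developed in [14].

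Section 2 gives the definitions and treats BN's. Section 3 constructs $L$, and Section 4 determines the heterogeneity that the idle system cannot reveal. Section 5 proves the main theorem and its extensions.

## 2. Chain event graphs and hidden classes

### 2.1. Stages and manipulations

Let $\mathcal T$ be a finite rooted tree. Its non-leaf vertices are called *situations* and are partitioned into *stages*. Each stage has its own set of *labels*, and the edges out of any situation in the stage carry these labels once each. The CEG merges situations with identical labelled futures. It has the same paths as $\mathcal T$, so we work on $\mathcal T$. Running times refer to the size of $\mathcal T$ and of any numerical input, which is taken to be rational.

Let $\overline\Theta$ be the set of vectors $\theta=(\theta_e)$ giving a probability distribution on the labels of each stage. Let $\Theta$ consist of its strictly positive members. The probability $p_v(\theta)$ of reaching a vertex $v$ is the product of the $\theta_e$ along the path to $v$.

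As in [1, Definition 3.1], a *manipulation* replaces the distributions at a set $D$ of situations by specified numerical ones. An *outcome* is a real function of the leaf reached. Its mean after the manipulation is a polynomial $f(\theta)$, which we call the *effect*.

**Definition 2.1.** A label is an *exit* if every edge carrying it ends in a leaf. The CEG is *leaky* if every stage has an exit.

A *chain* with word $e_1\cdots e_n$ is a path with these labels, all other edges out of its situations ending in leaves. Unless stated otherwise, each letter belongs to its own binary stage, whose other label is an exit. Examples 1.1 and 1.2 are the chains $\alpha\alpha\gamma$ and $\alpha\beta\alpha\beta\gamma$.

### 2.2. Populations

**Definition 2.2.** A *population* is a probability measure $\mu$ on $\overline\Theta$, whose points we call *classes*. It is *positive* if $\mu(\Theta)=1$. It *mimics* $\pi\in\Theta$ if $\int p_v\,d\mu=p_v(\pi)$ for every vertex $v$. An effect $f$ is *certified* if
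$$\int f\,d\mu=f(\pi)\tag{1}$$
for every $\pi\in\Theta$ and every positive population $\mu$ that mimics $\pi$.

The left side of (1) is the true result of manipulating the population. The right side is the prediction of an analyst who knows the idle distribution, finds that it fits the CEG, and ignores the classes.

### 2.3. Square-free CEG's

A CEG is *square-free* if no path meets a stage twice. In this case certification occurs only for a trivial reason.

**Lemma 2.1.** *In a square-free CEG an effect is certified if and only if, as a function on $\Theta$, it is a linear combination of the $p_v$.*

*Proof.* Sufficiency is clear. For necessity, fix $\pi$. Independently for each stage $u$, draw a label $e$ with probability $\pi_e$, and let $\theta_u$ be the average of $\pi_u$ and the point mass at $e$. This defines a positive population $\mu_0$ charging every point of a finite grid.

The functions $p_v$ and $f$ are affine in each $\theta_u$. Hence $\mu_0$ mimics $\pi$ and satisfies (1). These functions are also determined by their values on the grid, which is a product of affine bases. If $f$ is outside the span of the $p_v$, some signed measure $\sigma$ on the grid annihilates every $p_v$, including the constant 1, but not $f$. For small $\eta>0$, the population $\mu_0+\eta\sigma$ mimics $\pi$ and violates (1). ∎

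**Example 2.1 (Bayesian network).** The CEG of a BN is square-free. Let $X$ be a proper ancestor of $Y$, all variables having at least two values. Then the probability of $Y=y$ after setting $X=x$ is never certified.

To see this, choose a reference configuration with $X\neq x$. Take deterministic tables in which a variable has its reference value exactly when all its parents do. After the manipulation every descendant of $X$ departs from its reference value, so $Y$ uses a row of its table that the idle system never uses. Changing that row changes $f$ but no $p_v$. A linear identity on $\Theta$ would extend to $\overline\Theta$, so there is none.

## 3. Count vectors and the frozen space

### 3.1. Count vectors

In each stage that has an exit, choose one and *discard* it. Let $E$ be the set of remaining labels. We identify $e\in E$ with the corresponding unit vector of $\mathbb R^E$, and write $x^b=\prod_{e\in E}x_e^{b_e}$, with $0^0=1$.

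If the path to $v$ has no discarded label, its *count vector* $a_v$ is the sum of its labels, so that $p_v=\theta^{a_v}$. Let $A\subset\mathbb N^E$ be the set of count vectors. It contains $0$. Any other vertex is a leaf whose probability is that of its parent less those of its siblings.

Given $\pi$, write $\rho_e=\theta_e/\pi_e$ for $e\in E$. Then $\mu$ mimics $\pi$ if and only if
$$\int\rho^a\,d\mu=1\qquad\text{for all }a\in A.\tag{2}$$

In the sum over paths that defines $f$, replace each discarded probability by one minus the others in its stage. This gives
$$f=\sum_{b\in F}f_b\,\theta^b,\qquad F\subset\mathbb N^E,\quad f_b\neq0 .$$
A path has at most one discarded label, so $F$ can be found in polynomial time.

### 3.2. The frozen space

Let $M$ be a linear subspace of $\mathbb R^E$, and let $A/M$ be the image of $A$ in $\mathbb R^E/M$. A *convex relation modulo $M$* is a relation
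$$a-\sum_{i=1}^k\lambda_ia_i\in M,\qquad a,a_i\in A,\quad\lambda_i>0,\quad\sum_i\lambda_i=1.\tag{3}$$
A finite set is *in convex position* if each of its points is a vertex of its convex hull. Thus $A/M$ is in convex position exactly when every relation (3) has $a_i-a\in M$ for all $i$.

**Definition 3.1.** Put $L_0=\{0\}$. Let $L_{j+1}$ be spanned by $L_j$ and all the differences $a_i-a$ arising in convex relations modulo $L_j$. The sequence is constant after at most $|E|$ steps. Its final term $L$ is the *frozen space*.

**Lemma 3.1.** *$L$ is the smallest subspace $M$ for which $A/M$ is in convex position. It can be computed in polynomial time.*

*Proof.* The equality $L_{j+1}=L_j$ says that $A/L_j$ is in convex position. Suppose that $A/M$ is in convex position and $L_j\subset M$. A convex relation modulo $L_j$ is then one modulo $M$, so $L_{j+1}\subset M$. By induction, $L\subset M$.

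To compute $L_{j+1}$, consider each pair $a,a'\in A$. Maximise the weight on $a'$ among convex combinations of $A$ congruent to $a$ modulo $L_j$, and adjoin $a'-a$ if the maximum is positive. These linear programs have polynomial size, since $L_j$ has a basis of differences of count vectors. ∎

### 3.3. Examples

**Example 3.1 (Continuation of Example 1.2).** In the chain $\alpha\beta\alpha\beta\gamma$, the point $\alpha+\beta$ is the midpoint of $0$ and $2\alpha+2\beta$. Modulo $\alpha+\beta$, the set $A$ becomes the triangle $\{0,\alpha,\gamma\}$. Hence $L$ is spanned by $\alpha+\beta$.

**Example 3.2.** In the chain $\delta\gamma\beta\alpha\delta\alpha\beta\alpha\gamma$, no count vector is the midpoint of two others, so the variance argument does not apply. But the count vector after four steps is the centroid of those after zero, three and nine steps. Hence $\alpha\in L$.

**Example 3.3.** In the tree of [1, Example 2.8], two edges from the root lead to chains $\alpha\gamma$. The third leads to a chain $\beta\beta\alpha\alpha$, followed by a final situation with three leaves. Midpoint relations on this branch give $\alpha,\beta\in L$.

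## 4. Heterogeneity that the idle system cannot reveal

### 4.1. What is frozen

**Lemma 4.1.** *Let $\mu$ mimic $\pi$. Let $a,a_1,\dots,a_k\in A$, and let $\lambda_i>0$ sum to one. Suppose that almost every class has either $\rho^a=0$ or $\rho^a=\prod_i(\rho^{a_i})^{\lambda_i}$. Then $\rho^{a_i}=\rho^a$ almost everywhere, for each $i$.*

*Proof.* The arithmetic–geometric mean inequality gives $\rho^a\le\sum_i\lambda_i\rho^{a_i}$. In both cases equality requires every $\rho^{a_i}$ to equal $\rho^a$. By (2), both sides have integral one. ∎

Let $X_L=\{x\in(0,\infty)^E:\log x\perp L\}$.

**Lemma 4.2.** *If a positive population mimics $\pi$, then $\rho\in X_L$ almost everywhere.*

*Proof.* Suppose that $\log\rho\perp L_j$ almost everywhere. Then Lemma 4.1 applies to each convex relation modulo $L_j$, and gives $\log\rho\perp a_i-a$ almost everywhere. There are finitely many such differences, so $\log\rho\perp L_{j+1}$ almost everywhere. ∎

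### 4.2. What remains free

We next construct populations. The following generality will also cover classes with zero probabilities.

Let $X\subset[0,\infty)^E$ contain $\mathbf 1=(1,\dots,1)$ and be closed under coordinatewise multiplication. Write $b\approx c$ if $x^b=x^c$ for all $x\in X$.

**Definition 4.1.** $X$ *exposes* a finite set $B\subset\mathbb N^E$ if for each $b\in B$ there is $x\in X$ such that $x^b>0$ and $x^b>x^c$ for all $c\in B$ with $c\not\approx b$.

For $X=X_L$, the relation $b\approx c$ means $b-c\in L$. Moreover $X_L$ exposes $B$ exactly when $B/L$ is in convex position.

**Lemma 4.3.** *Suppose that $X$ exposes $B$. Let $(y_b)_{b\in B}$ be positive numbers with $y_b=y_c$ whenever $b\approx c$. Then some finitely supported positive measure $\nu$ on $X$ satisfies $\int x^b\,d\nu=y_b$ for all $b\in B$.*

*Proof.* Choose representatives $b_1,\dots,b_k$ of $B$ under $\approx$, with exposing points $x_1,\dots,x_k$. The matrix $M_n$ with $(i,j)$ entry $(x_j^{b_i}/x_j^{b_j})^n$ tends to the identity as $n\to\infty$. So for large $n$ the system $M_nw=(y_{b_i})_i$ has a positive solution. Give mass $w_j/(x_j^{b_j})^n$ to the coordinatewise $n$th power of $x_j$. ∎

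Suppose that the CEG is leaky. Then $\Theta$ is identified with the set of positive vectors in $\mathbb R^E$ whose sum over each stage is less than one. Let $\nu$ be a finitely supported positive measure on $X$ with $\int x^a\,d\nu=1$ for all $a\in A$. It has total mass one, because $0\in A$. Whenever the $\pi_e$, $e\in E$, are small enough, the map
$$x\longmapsto\theta=(\pi_ex_e)_{e\in E}\tag{4}$$
carries $\nu$ to a population that mimics $\pi$. Its discarded labels have positive probability in every class. This is the only use we make of leakiness.

**Lemma 4.4.** *Suppose that the CEG is leaky, that $X$ exposes $A$, and that some $b\in F$ satisfies $b\not\approx a$ for all $a\in A$. Then for almost every sufficiently small $(\pi_e)_{e\in E}$ there are two finitely supported populations, with $\rho\in X$, that mimic $\pi$ and give different values of $\int f\,d\mu$.*

*Proof.* For each $c\in A\cup F$ with $c\not\approx b$, choose $z\in X$ with $z^b\ne z^c$, and form the signed measure
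$$\frac{\delta_z-z^c\,\delta_{\mathbf 1}}{z^b-z^c}.$$
It integrates $x^b$ to one and $x^c$ to zero. Let $\sigma$ be the convolution of these measures under coordinatewise multiplication. Moments multiply under convolution. So, for $c\in A\cup F$, the integral $\int x^c\,d\sigma$ is one if $c\approx b$ and zero otherwise.

Write $\sigma=\sigma^+-\sigma^-$ with $\sigma^\pm$ positive. The two parts have the same moments on $A$. Choose $\eta>0$ such that $y_a=1-\eta\int x^a\,d\sigma^+$ is positive for every $a\in A$. Let $\nu$ be given by Lemma 4.3 for these numbers.

Both measures $\nu+\eta\sigma^\pm$ have all their moments on $A$ equal to one. By (4) they yield populations mimicking $\pi$, whose effects differ by
$$\eta\sum_{c\in F,\ c\approx b}f_c\,\pi^c .$$
This is a nonzero polynomial in the free coordinates $(\pi_e)_{e\in E}$, so it vanishes only on a null set. ∎

## 5. A certification theorem for CEG's

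**Theorem 5.1.** *Consider any CEG, manipulation and outcome.*

1. *If $F\subset A+L$, the effect is certified.*
2. *If the CEG is leaky and $F\not\subset A+L$, the effect is not certified. Indeed, two finitely supported positive populations mimic the same $\pi$ and have different effects.*

*The condition $F\subset A+L$ can be checked in polynomial time.*

*Proof.* Let a positive population $\mu$ mimic $\pi$. If $b-a\in L$ with $a\in A$, then Lemma 4.2 and (2) give $\int\rho^b\,d\mu=\int\rho^a\,d\mu=1$. Multiplying by $f_b\pi^b$ and summing over $F$ proves the first statement.

By Lemma 3.1, $X_L$ exposes $A$. The second statement is therefore Lemma 4.4 with $X=X_L$. The running time follows from Lemma 3.1 and linear algebra. ∎

Any CEG can be made leaky by adding an exit to each stage that lacks one. Give the new leaves outcome zero, and give the new edges probability zero at manipulated situations. Then $A$, $L$ and $F$ are unchanged. So for *every* CEG the criterion characterises the effects that are certified once drop-out is allowed.

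The criterion is purely graphical when all outcomes are considered together. For each vertex $v$ that has a count vector and can be reached after the manipulation, let $\widehat a_v$ be the sum of the labels on the unmanipulated edges of its path.

**Corollary 5.1.** *If every $\widehat a_v$ lies in $A+L$, the effect on every outcome is certified. For a leaky CEG the converse holds.*

*Proof.* The manipulated probability of reaching $v$ is a positive multiple of $\theta^{\widehat a_v}$. These probabilities are themselves effects. As in Section 3.1, they span the manipulated probabilities of all the leaves. ∎

**Example 5.1 (Continuation of Examples 3.2 and 3.3).** The condition holds whenever all labels in $E$ that leave $D$ lie in $L$. So every manipulation of the stage of $\alpha$ in Example 3.2 has certified effects. The two manipulations in [1, Examples 3.3 and 3.4] act on the stages of $\alpha$ and $\beta$ in our Example 3.3. Their manipulated CEG's are therefore valid for every positive population that fits the idle CEG.

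For a single manipulated history, the same geometry determines the direction of any error.

**Corollary 5.2.** *Let $f$ be a positive multiple of $\theta^b$, with $b\notin A+L$. Exactly one of the following cases occurs, where $\mu$ denotes a positive population mimicking $\pi$.*

1. *$b\in\operatorname{conv}(A)+L$. Then always $\int f\,d\mu\le f(\pi)$.*
2. *$b\notin\operatorname{conv}(A)+L$, and $(A\cup\{b\})/L$ is not in convex position. Then always $\int f\,d\mu\ge f(\pi)$.*
3. *$(A\cup\{b\})/L$ is in convex position. Then, if the CEG is leaky, both strict inequalities occur.*

*Proof.* In the first case, Lemma 4.2 bounds $\rho^b$ above by a convex combination of the $\rho^a$, $a\in A$. Now integrate and use (2).

In the second case, some $a\in A$ is congruent to a convex combination $\lambda b+\sum_i\lambda_ia_i$ in which no $a_i$ is congruent to $a$. Since $A/L$ is in convex position, $\lambda>0$. Integrating $\rho^a\le\lambda\rho^b+\sum_i\lambda_i\rho^{a_i}$ gives $\int\rho^b\,d\mu\ge1$.

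In the third case, apply Lemma 4.3 and (4) with $y_a=1$ on $A$ and $y_b$ equal to $1/2$ or $2$. ∎

**Example 5.2 (Continuation of Example 3.1).** Here $A/L=\{0,\alpha,\gamma\}$. With attendance and tolerance both ensured, the cure rate has exponent $\gamma$ and is certified. With only attendance enforced, the completion rate has exponent $2\beta\equiv-2\alpha$. Since $0$ lies between $-2\alpha$ and $\alpha$, this is case 2. The cure rate then has exponent congruent to $\gamma-2\alpha$, which completes a trapezium and gives case 3.

### 5.1. Classes with zero probabilities

Positivity is the usual overlap condition, imposed within classes. It can be weakened or dropped. For $P\subset E$, call an effect *$P$-certified* if (1) holds for every $\pi\in\Theta$ and every mimicking population in which $\theta_e>0$ almost everywhere for each $e\in P$. When $P$ is empty, the classes are unrestricted.

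The frozen space now depends on the labels that a history uses. Given an equivalence relation $\sim$ on $A$, call $S\subset E$ *closed* if it contains $P$ and if
$$a\sim a',\ \operatorname{supp}a\subset S\quad\Longrightarrow\quad\operatorname{supp}a'\subset S .$$
Let $S(b)$ be the smallest closed set containing $\operatorname{supp}b$. Let $L(b)$ be spanned by the differences $a-a'$ with $a\sim a'$ and $\operatorname{supp}a\subset S(b)$.

Start with $\sim$ being equality. As long as there is a relation (3) with $M=L(a)$ and some $a_i\not\sim a$, merge the blocks of $a,a_1,\dots,a_k$. There are fewer than $|A|$ merges, each found by linear programming. The next theorem refers to the final relation.

**Theorem 5.2.** *Suppose that for each $b\in F$ there is $a\in A$ with $S(b)=S(a)$ and $b-a\in L(a)$. Then the effect is $P$-certified. For a leaky CEG the converse holds.*

*Proof.* At any point of the procedure, let $X$ consist of those $x\in[0,\infty)^E$ that are positive on $P$ and satisfy $x^a=x^{a'}$ whenever $a\sim a'$. This set contains $\mathbf 1$ and is closed under multiplication. It has two further properties.

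(i) The support of each $x\in X$ is closed. Hence $x^b>0$ exactly when that support contains $S(b)$. In that case $x^\ell=1$ for all $\ell\in L(b)$.

(ii) For $\xi\perp L(b)$, let $x(b,\xi)$ have coordinates $\exp\xi_e$ on $S(b)$ and zero elsewhere. Then $x(b,\xi)\in X$, because two equivalent count vectors are either both supported in $S(b)$ or both not.

Suppose that $\rho\in X$ almost everywhere, as is true at the start. In a relation used for a merge, the $a_i$ are nonnegative and $\sum_i\lambda_ia_i$ is supported in $S(a)$. So each $a_i$ is supported there. By (i), Lemma 4.1 applies, and $\rho\in X$ still holds almost everywhere after the merge.

For the final $X$, we have $b\approx a$ if and only if $S(b)=S(a)$ and $b-a\in L(a)$. Sufficiency follows from (i). Necessity follows by evaluating at $x(b,0)$ and at the points $x(a,\xi)$. The first assertion now follows as in Theorem 5.1.

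For the converse, fix $a\in A$ and let $A'$ be the set of count vectors supported in $S(a)$. No merge remains. So the image of $a$ is a vertex of the convex hull of $A'/L(a)$, and is shared only with vectors $a'\sim a$. Hence some $\xi\perp L(a)$ satisfies $\xi\cdot a>\xi\cdot a'$ for all $a'\in A'$ with $a'\not\sim a$. Monomials with exponents in $A\setminus A'$ vanish at $x(a,\xi)$. Thus $X$ exposes $A$, and Lemma 4.4 applies. ∎

### 5.2. Approximate fit

The *depth* of an effect with $F\subset A+L$ is the least $r$ such that $F\subset A+L_r$. It controls the bias when (2) holds only approximately. The loss of a square root at each step parallels Sturm's error bound for linear matrix inequalities [15].

**Theorem 5.3.** *Let $f$ have depth $r$ and let $\Gamma>1$. Suppose that $\Gamma^{-1}\le\rho_e\le\Gamma$ almost everywhere for each $e\in E$, and that $|\int\rho^a\,d\mu-1|\le\varepsilon\le1$ for all $a\in A$. Then*
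$$\Bigl|\int f\,d\mu-f(\pi)\Bigr|\le C\,\varepsilon^{1/2^r},$$
*where $C$ depends only on the CEG, $f$ and $\Gamma$. For every $r\ge1$ the exponent is attained, for some $\Gamma$, by a leaky CEG whose tree has $O(r)$ vertices.*

*Proof.* Put $\xi=\log\rho$. We show by induction that
$$\int|\xi\cdot\ell|\,d\mu=O(\varepsilon^{1/2^j})\qquad\text{for each fixed }\ell\in L_j.\tag{5}$$
The case $j=0$ is trivial. Consider a convex relation $a=g+\ell$, with $g=\sum_i\lambda_ia_i$ and $\ell\in L_j$. Since $\xi$ is bounded, Taylor's theorem gives constants $c,C'>0$ such that
$$c\sum_i\lambda_i\bigl(\xi\cdot(a_i-g)\bigr)^2\le\sum_i\lambda_i\rho^{a_i}-\rho^g\le\sum_i\lambda_i\rho^{a_i}-\rho^a+C'|\xi\cdot\ell| .$$
The right side has integral $O(\varepsilon^{1/2^j})$. By the Cauchy–Schwarz inequality, (5) holds with $j+1$ in place of $j$ for $a_i-g$, and hence for $a_i-a=a_i-g-\ell$. Finitely many such differences, together with $L_j$, span $L_{j+1}$. This proves (5).

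If $b=a+\ell$ with $a\in A$ and $\ell\in L_r$, then $|\rho^b-\rho^a|=O(|\xi\cdot\ell|)$. Integrating and summing over $F$ gives the bound.

For sharpness, give the root an exit and labels $\kappa_0,\dots,\kappa_{r+1}$. These lead to the following chains:
$$\kappa_0:\ \beta\beta'\beta\beta',\qquad\kappa_1:\ \alpha_1\alpha_1,\qquad\kappa_j:\ \alpha_j\,\beta\,\alpha_{j-1}\,\alpha_j\,\beta'\quad(2\le j\le r),\qquad\kappa_{r+1}:\ \alpha_r\gamma .$$
Then $\beta+\beta'$ and $\alpha_1$ lie in $L_1$. Inductively $\alpha_j\in L_j$, since modulo $L_{j-1}$ the point $\kappa_j+\alpha_j$ is the midpoint of the two ends of chain $j$. Force the edge $\alpha_r$ in the last chain, and let the outcome indicate the end of that chain. Then $f=\theta_{\kappa_{r+1}}\theta_\gamma$ has depth at most $r$.

Let $t>0$ be small and put $t_j=t^{2^{r-j}}$, so that $t_{j-1}=t_j^2$. Index the classes by
$$(s_1,\dots,s_r,u,w)\in\Omega=\{-1,0,1\}^r\times\{1/2,2\}^2,$$
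give them equal weights, and put
$$\rho_{\alpha_j}=1+t_js_j,\qquad\rho_\beta=u,\qquad\rho_{\beta'}=1/u,\qquad\rho_\gamma=w .$$
Let $\rho_{\kappa_j}$ be the density, with respect to these weights, of a distribution $Q_j$ on $\Omega$. The integrals (2) on branch $j$ are then the $Q_j$-means of the successive products of ratios along its chain.

We use the following fact. Suppose that some functions on $\Omega$ depend continuously on $t$. Suppose that at $t=0$ they are linearly independent together with the constant 1, and have mean zero under a distribution of full support. Then for small $t$ they have mean zero under distributions converging to that one. This holds because the linear system for the probabilities has full row rank.

*Branches 0 and 1.* Take any $Q_0$ of full support with $\mathrm Eu=1$. Then (2) holds on branch 0. Take $Q_1$ uniform. The only error on branch 1 is $\varepsilon=\frac23t_1^2=\frac23t^{2^r}$.

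*Branch $j$, for $2\le j\le r$.* Let $R_1,\dots,R_5$ be the successive products. They all have mean one exactly when
$$\frac{R_1-1}{t_j},\quad R_2-R_1,\quad\frac{R_3-R_2}{t_j^2},\quad\frac{R_4-R_3}{t_j},\quad\frac{R_5-2R_1+1}{t_j^2}$$
have mean zero. As $t\to0$ these functions tend to
$$s_j,\quad u-1,\quad us_{j-1},\quad us_j,\quad s_j^2+s_{j-1},$$
which together with 1 are linearly independent on $\Omega$. Let $u=2$ with probability $1/3$. Let $s_{j-1}$ have conditional mean $1/4$ when $u=2$, and $-1/2$ otherwise. Let $s_j$ be independent of both, with mean zero and variance $1/4$. This can be done with full support, and all five limits then have mean zero. The fact above supplies $Q_j$.

*Branch $r+1$.* We need $s_r$ and $(1+ts_r)w-1$ to have mean zero. At $t=0$, let $w=2$ with probability $1/3$. Let $s_r$ have conditional mean $1/2$ when $w=2$, and $-1/4$ otherwise. Then $\mathrm E(s_rw)=1/4$. The same fact supplies $Q_{r+1}$, under which
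$$\mathrm Ew=1-t\,\mathrm E(s_rw)=1-t/4+o(t).$$

All ratios stay bounded away from zero and infinity, so one small $\pi$ serves for all small $t$. The bias is $f(\pi)(\mathrm Ew-1)$, which has exact order $t$, and hence exact order $\varepsilon^{1/2^r}$. By the upper bound, the depth is exactly $r$. ∎

### 5.3. Stages without exits

Without exits, the sum-to-one conditions can combine with the frozen relations to certify further effects. The next result shows that, unless P = NP, no polynomial-time criterion finds them all. The reduction is in the spirit of the hardness of sign-solvability [16].

**Theorem 5.4.** *For general CEG's it is coNP-hard to decide whether an effect is certified. This holds even for trees of height five in which a single edge is forced.*

*Proof.* Take a formula in conjunctive normal form, with nonempty clauses. Its *symbols* are its literals and one extra symbol $*$. Its *blocks* are the pairs of complementary literals and, for each clause, the set of its literals together with $*$.

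For each block $K$ create a stage with labels $(K,s)$, $s\in K$. For each symbol $s$ create a stage with a label $z_s$ and an exit. The root forms a stage of its own. It has one edge for each pair $(K,s)$, leading to the chain
$$(K,s)\ z_s\ (K,s)\ z_s .$$
Fix a clause block $K_0$, and let $\kappa$ be the root label for $(K_0,*)$. Force the first edge of that chain, and let the outcome indicate passage along the second. Thus $f=\theta_\kappa\theta_{z_*}$.

Let a positive population mimic $\pi$. By Lemma 4.2, almost every class has $\rho_{(K,s)}\rho_{z_s}=1$ for all $(K,s)$. Put $y_s=1/\rho_{z_s}-1$. The sum-to-one conditions give
$$\sum_{s\in K}\pi_{(K,s)}\,y_s=0\qquad\text{for every block }K.\tag{6}$$
If $y_*\ne0$ in such a class, declare true the literals $s$ with $y_sy_*<0$. By (6), no complementary literals are both true, and every clause contains a true literal. So if the formula is unsatisfiable, then $\rho_{z_*}=1$ almost everywhere. Equation (1) follows, since $\int\rho_\kappa\,d\mu=1$.

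Conversely, take a satisfying assignment. Put $y_s=1/3$ for true literals and $y_s=-1/3$ for all other symbols. Every block contains both signs, so positive probabilities $\pi_{(K,s)}$ can be chosen to satisfy (6). Put $\pi_{z_s}=1/2$.

Take two equally likely classes that agree with $\pi$ at the root and have
$$\rho_{(K,s)}=1\pm y_s,\qquad\rho_{z_s}=1/(1\pm y_s).$$
Both lie in $\Theta$. Every $\rho^a$ with $a\in A$ is either 1 or of the form $1\pm y_s$, so the population mimics $\pi$. But $\int f\,d\mu=\frac98f(\pi)$. Hence the effect is certified exactly when the formula is unsatisfiable. ∎

## 6. Discussion

Certification still rests on a causal assumption. The stage equalities must hold within each class, and a manipulation must leave the other probabilities of the class unchanged. Given this, the further assumption that the classes do not confound the effect can be replaced, for the effects in Theorem 5.1, by a testable property of the idle distribution. Lemma 2.1 shows that a BN offers no such replacement.

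The strength of the conclusion depends on the depth. A discrepancy of order $n^{-1/2}$ cannot be detected consistently from $n$ units. In the example of Theorem 5.3 it hides a bias of order $n^{-1/2^{r+1}}$. Certification is therefore most useful at depth one, which covers the manipulations of [1] considered in Example 5.1.

Our definition asks for validity at every $\pi$, and the populations of Lemma 4.4 have high exit probabilities. We have not determined which further effects are valid at one given $\pi$. We have also not settled the exact complexity of the problem without exits, or its complexity when the input is measured by the number of positions of the CEG.
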